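# DYNAMIC MAINTENANCE OF $\mathcal B$-ESSENTIAL GRAPHS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A Markov equivalence class of chain graphs (CGs) consistent with a *labelled block ordering* $\mathcal B$ is represented by its *$\mathcal B$-essential graph*; essential graphs and largest CGs are special cases. La Rocca and Roverato (2005) construct this representative by examining each meta-arrow once. We ask how many meta-arrows must be examined again when one edge changes. For a CG on $n$ vertices, amortised $O(\log n)$ suffice, if the representative is stored implicitly and queried for the parents of a vertex. Updates are assumed to create no semi-directed cycle. For DAGs with at most $k$ parents per vertex, updates and queries take amortised time $O(k\log n)$. For CGs in which $k$ also bounds the cliques of the chain components, they take $O(k^2\log n+\log^2n)$. For fixed $\mathcal B$, a valid move of greedy equivalence search among such DAGs is applied in amortised time $O(k^22^k\log n)$. Both bounds for DAGs are optimal for every fixed $k\ge2$.

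## 1 INTRODUCTION

In a graphical Markov model, conditional independencies among random variables are read from a graph. We consider *chain graphs* (CGs) under the LWF Markov property, which include both *undirected graphs* (UGs) and *directed acyclic graphs* (DAGs); see Cowell *et al.* (1999).

Since distinct graphs can define the same model, it is convenient to give each equivalence class a representative. This is the *largest CG* for CGs (Frydenberg (1990)) and the *essential graph* for DAGs (Andersson *et al.* (1997)). Roverato and La Rocca (2006) expressed background knowledge through a *labelled block ordering* $\mathcal B$, and obtained both representatives as instances of the *$\mathcal B$-essential graph*. The case in which every block is a DAG was later studied as tiered background knowledge (Bang and Didelez (2023)).

Procedures for constructing these representatives were given by Chickering (1995), Studený (1997) and Roverato (2005), among others. La Rocca and Roverato (2005) observed that structural learning calls for the construction many times, and showed that one pass over suitably sorted *meta-arrows* is enough. However, successive graphs in a search differ very little, and it is natural to ask how much of the pass has to be repeated. The best bound that we know for applying a move of greedy equivalence search (Chickering (2002)) is $O(n+m)$, for $n$ vertices and $m$ edges. It is due to Schauer and Wienöbst (2024), who rebuild the essential graph at each move.

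Linear time is unavoidable if the representative is written out. The essential graph of $v_1\to\cdots\to v_{n-1}$ has only lines, and inserting $v_n\to v_2$ turns them all into arrows. We therefore store the representative implicitly, and return the parents of any vertex on request. Suppose that the graph always remains a CG, with at most $k$ parents per vertex and at most $k$ vertices in each clique of a chain component. We prove the following amortised bounds.

- An edge update or a query examines $O(\log n)$ meta-arrows. It takes time $O(k\log n)$ for DAGs and $O(k^2\log n+\log^2n)$ for CGs. One data structure serves all block orderings consistent with the graph.
- For fixed $\mathcal B$, a valid insertion or deletion of greedy equivalence search on DAGs takes time $O(k^22^k\log n)$, although it may require reversing $\Omega(n)$ arrows.
- Time $\Omega(\log n)$ is necessary already for DAGs with $k=2$. Under the online matrix-vector conjecture, time $k^{1-\varepsilon}n^{o(1)}$ is impossible.

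Section 2 recalls $\mathcal B$-essential graphs and states the problem. Section 3 describes these graphs through a forest of meta-arrows, then gives the two algorithms and the lower bounds.

## 2 $\mathcal B$-ESSENTIAL GRAPHS

We use the standard terminology of Cowell *et al.* (1999). Let $\mathcal G=(V,E)$ be a CG with $n\ge2$ vertices. Parent sets $\mathrm{pa}(\cdot)$ without a subscript refer to $\mathcal G$, and $\mathrm{fa}(v)=\mathrm{pa}(v)\cup\{v\}$. Two CGs are equivalent if and only if they have the same skeleton and the same minimal complexes (Frydenberg (1990)). An *immorality* is a complex on three vertices.

"Component" always means chain component. The *meta-arrow* $A\rightrightarrows D$ is the set of arrows from a component $A$ to a component $D$, when this set is non-empty. To *merge* it is to turn these arrows into lines.

**Definition 1.** A *labelled block ordering* $\mathcal B=(V_i^{\ell_i})_{i=1}^b$ is an ordered partition of $V$ with labels $\ell_i\in\{u,d,g\}$. A CG is a *$\mathcal B$-CG* if edges between blocks are arrows towards the later block, blocks labelled $u$ induce UGs, and blocks labelled $d$ induce DAGs.

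**Definition 2.** A meta-arrow $A\rightrightarrows D$ is *feasible* (Studený *et al.* (2009)) when

(F1) $\mathrm{pa}(D)\cap A$ is complete;

(F2) $\mathrm{pa}(D)\setminus A\subseteq\mathrm{pa}(\alpha)$ for every $\alpha\in\mathrm{pa}(D)\cap A$.

It is *$\mathcal B$-insubstantial* when, in addition, $A$ and $D$ lie in one block, and equality holds in (F2) if that block is labelled $d$.

Let $[\mathcal G]^{\mathcal B}$ be the class of $\mathcal B$-CGs equivalent to a $\mathcal B$-CG $\mathcal G$. The only property of its *$\mathcal B$-essential graph* $\mathcal G^{\mathcal B}$ that we need is the following result of Roverato and La Rocca (2006). If $\mathcal B$-insubstantial meta-arrows are merged one at a time, starting from any member of $[\mathcal G]^{\mathcal B}$, all the graphs obtained are equivalent CGs, and the graph reached when none is left is $\mathcal G^{\mathcal B}$. The choices $\mathcal B=(V^d)$ and $\mathcal B=(V^g)$ give the essential graph and the largest CG.

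**Definition 3.** A CG has *width* at most $k$ if every vertex has at most $k$ parents and every complete subset of a component has at most $k$ vertices.

For a DAG and $k\ge1$ this just bounds the number of parents. The number of children is never restricted. We consider three operations on a current graph $\mathcal G$.

- An *update* inserts or deletes one arrow or one line.
- A *query* at $\delta$ returns $\mathrm{pa}_{\mathcal G^{\mathcal B}}(\delta)$. Two queries therefore give the type of any edge of $\mathcal G^{\mathcal B}$.
- A *reorientation* is given a vertex $\delta$ in a block labelled $d$ and a set $P$ of at most $k$ other vertices. It replaces $\mathcal G$ by a member of $[\mathcal G]^{\mathcal B}$ in which $\delta$ has parent set $P$, or reports that there is none.

Updates are assumed to leave a CG. This is automatic for deletions and for arrows inserted towards a later block. In other cases checking it is a reachability problem, which we do not address.

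Amortised time $t$ means that, after $O(n)$ initialisation, any $q$ operations starting from the edgeless graph take time $O(qt)$. Edges are looked up in constant time in a lazily initialised adjacency matrix. Our algorithms are deterministic, and logarithms are in base 2.

## 3 $\mathcal B$-ESSENTIAL GRAPH MAINTENANCE

We first show that a query depends on a single path in a forest of meta-arrows. We then explain how to retrieve this path after updates, how to perform reorientations, and why the bounds for DAGs are optimal at fixed width.

### 3.1 THE FOREST OF FEASIBLE META-ARROWS

A component $D$ is the head of at most one feasible meta-arrow. Indeed, if there were two, with tails $A\ne A'$, then (F2) would give both $\alpha\to\alpha'$ and $\alpha'\to\alpha$ for $\alpha\in\mathrm{pa}(D)\cap A$ and $\alpha'\in\mathrm{pa}(D)\cap A'$. When $A\rightrightarrows D$ is feasible we call $A$ *the tail of $D$*.

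The feasible meta-arrows thus form a rooted forest $\mathcal F$ on the components, which does not depend on $\mathcal B$. We write $A\le D$ if $A$ lies on the path from a root down to $D$, and $A<D$ if also $A\neq D$. For a downward path $C_0,\dots,C_t$ of $\mathcal F$,
$$\mathrm{pa}(C_t)\cap\mathrm{pa}(C_j)=\mathrm{pa}(C_t)\setminus(C_j\cup\dots\cup C_{t-1}),\qquad 0\le j\le t.\tag{1}$$
The inclusion $\supseteq$ follows by iterating (F2), and $\subseteq$ holds because $\mathcal G$ has no semi-directed cycle. Moreover, if $C_0$ and $C_t$ lie in one block then so does the whole path.

The next lemma expresses the heads-first pass of La Rocca and Roverato (2005) in terms of $\mathcal F$. For $\mathcal B=(V^d)$, part (a) is essentially the rule of Chickering (1995).

**Lemma 1.** *Let $\mathcal G$ be a $\mathcal B$-CG. Every component $K$ of $\mathcal G^{\mathcal B}$ is the union of the nodes of a connected part of $\mathcal F$ within one block. Let $R_K$ be its highest node.*

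*(a) A component $D$ whose tail is contained in $K$ is itself contained in $K$ if and only if it lies in the same block and, when this is labelled $d$, $\mathrm{pa}(R_K)\subseteq\mathrm{pa}(D)$.*

*(b) If the block is labelled $d$ and $v\in K$, then $\mathrm{pa}_{\mathcal G^{\mathcal B}}(v)=\mathrm{pa}(v)\setminus K=\mathrm{pa}(R_K)$, and $\mathrm{pa}(v)\cap K$ is complete.*

*Proof.* Visit the components of $\mathcal G$ in a topological order. On visiting $D$, merge the $\mathcal B$-insubstantial meta-arrow with head $D$ in the current graph $\mathcal H$, if there is one. This step changes only arrows into $D$. Hence $D$ is a component of $\mathcal H$, with its original parents, when it is visited.

For a component $K$ of $\mathcal H$, let $R_K$ be the first component of $\mathcal G$ in it. By (F2), merging gives $K$ no new parent, so $\mathrm{pa}_{\mathcal H}(K)=\mathrm{pa}(R_K)$. Every component $A\subseteq K$ of $\mathcal G$ satisfies

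(∗) $\mathrm{pa}(A)\cap K$ is complete, and its vertices are children of all the vertices of $\mathrm{pa}(A)\setminus K$.

This is vacuous for $A=R_K$. Otherwise it held when $A$ was merged, and later components contain no parent of $A$.

We claim that, when $D$ is visited, $K\rightrightarrows D$ is feasible in $\mathcal H$ if and only if $K$ contains the tail of $D$. Suppose that $K$ contains the tail $A$. Then $\mathrm{pa}(D)\cap A$ is complete, and its vertices are children of all the other parents of $D$. These other parents lie in $\mathrm{pa}(A)$, so (∗) supplies the rest of (F1) and (F2).

Conversely, suppose that $K\rightrightarrows D$ is feasible. Let $A$ be the last component of $\mathcal G$ in $K$ that meets $\mathrm{pa}(D)$, and let $\alpha$ belong to the complete set $\mathrm{pa}(D)\cap A$. A parent of $D$ in $K\setminus A$ is adjacent to $\alpha$ and earlier, so it is a parent of $\alpha$. A parent of $D$ outside $K$ is a parent of $\alpha$ by (F2). Thus $A$ is the tail of $D$.

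In a block labelled $d$, equality in (F2) shows inductively that $\mathrm{pa}_{\mathcal H}(v)=\mathrm{pa}(R_K)$ for all $v\in K$. For a feasible $K\rightrightarrows D$, this equality therefore amounts to $\mathrm{pa}(R_K)\subseteq\mathrm{pa}(D)$. Together with (∗), this proves all the assertions for the final graph $\mathcal H$.

It remains to show that this graph is $\mathcal G^{\mathcal B}$. Suppose that it has a $\mathcal B$-insubstantial meta-arrow $K\rightrightarrows L$. The vertices of $\mathrm{pa}_{\mathcal H}(L)=\mathrm{pa}(R_L)$ were visited before $R_L$. From the visit to $R_L$ onwards, neither their parent sets nor their partition into components has changed. Hence $R_L$ would have been merged when visited, a contradiction. ∎

**Theorem 1.** *Let $\alpha\to\delta$ belong to the meta-arrow $A\rightrightarrows D$ of a $\mathcal B$-CG $\mathcal G$. It is a line in $\mathcal G^{\mathcal B}$ if and only if*

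*(i) $A<D$, and $A$ and $D$ lie in one block;*

*(ii) when this block is labelled $d$, it contains a component $S\le A$ with $\mathrm{pa}(S)\subseteq\mathrm{pa}(D)$.*

*Proof.* Suppose that $A\cup D$ is contained in a component $K$ of $\mathcal G^{\mathcal B}$. Since $\alpha\notin\mathrm{pa}(R_K)$, applying (1) to the path from $R_K$ to $D$ gives $R_K\le A<D$. Condition (ii) holds with $S=R_K$, by Lemma 1(b).

Conversely, assume (i) and (ii). The label is not $u$, and if it is $g$ then Lemma 1(a) applies directly. For the label $d$, let $S=C_0,\dots,C_t=D$ be the path in $\mathcal F$, and let $K$ be the component of $\mathcal G^{\mathcal B}$ containing $S$. No parent of $S$ lies on this path, so (1) gives $\mathrm{pa}(S)\subseteq\mathrm{pa}(C_j)$ for all $j$. As $\mathrm{pa}(R_K)\subseteq\mathrm{pa}(S)$, Lemma 1(a) places $C_1,\dots,C_t$ in $K$ one after another. ∎

### 3.2 ALGORITHM FOR EDGE UPDATES

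We cannot afford to store $\mathcal F$. If many vertices have parent set $\{\alpha,\delta\}$, inserting $\alpha\to\delta$ gives all of them a tail at once. However, these changes all occur at one node of $\mathcal F$.

Say that an update *touches* the component containing the head of the arrow, or the components containing the ends of the line. The components covering the same vertices after the update are called *new*. Feasibility of $A\rightrightarrows D$ depends only on the lines in $A$ and the arrows into $A$ and $D$. An update therefore deletes at most two nodes of $\mathcal F$ and inserts at most two, each with its incident edges, and changes nothing else. Two touched components are incomparable under $\le$, and so are two new ones: otherwise the line joining them would lie on a semi-directed cycle.

We adapt the dynamic trees of Sleator and Tarjan (1983, 1985). The components are partitioned into *stored paths*, each a downward path of $\mathcal F$. A stored path is kept in a splay tree, ordered from top to bottom, whose nodes record the size and the first element of their subtree. Unlike in the usual structure, *the edges of $\mathcal F$ between stored paths are not recorded*. They are recomputed from $\mathcal G$ when needed.

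**Algorithm 1** Pseudo-code for edge updates

```
expose(D):
  splay D and split off the part of its stored path below D
  while the top T of the stored path of D has a tail A do
    splay A and split off the part of its stored path below A
    make the splay tree of D the right subtree of A
  end while
  splay D

update(e):
  for each touched component D do
    expose(D); if D has a tail A then expose(A)
  end for
  discard the touched components, and insert or delete e in G
  for each new component N do
    if N has a tail A then expose(A)
    store N as a path with one node
  end for
```

After `expose(D)`, the path from the root to $D$ is a stored path, with $D$ at the root of its splay tree. The first loop of `update` leaves each touched component alone on its stored path. Hence all stored paths are still paths of $\mathcal F$ after the update.

**Lemma 2.** *A call of `expose` or `update` makes amortised $O(\log n)$ computations of a tail and amortised $O(\log n)$ steps on splay trees. Any additional splay takes amortised $O(\log n)$ steps.*

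*Proof.* We use the two potentials of Sleator and Tarjan. The point to be checked is that arbitrarily many changes at one node increase them by only $O(\log n)$.

Let $\sigma(C)$ be the number of nodes $D\ge C$. An edge of $\mathcal F$ from $A$ to $C$ is *heavy* if $\sigma(C)>\sigma(A)/2$, and *light* otherwise. At most one heavy edge leaves a node, and a downward path has at most $\log n$ light edges. Let $\Psi$ count the heavy edges outside stored paths.

Give $C$ the weight $w(C)=1+\sum\sigma(C')$, the sum being over the nodes $C'$ with tail $C$ that are not on its stored path. A stored path with top $T$ then has total weight $\sigma(T)$. Let $\Phi$ be the sum, over all nodes, of the logarithm of the total weight of their splay subtree. Both potentials are non-negative and initially zero. By the access lemma of Sleator and Tarjan (1985), splaying $C$ in a tree of total weight $\omega$ costs at most $3\log(\omega/w(C))+1$, amortised with respect to $\Phi$. This gives the last assertion.

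*Exposure.* An iteration that stores a heavy edge can only displace a light one, so it decreases $\Psi$ by one. The initial split, and each iteration that stores a light edge, increase $\Psi$ by at most one. Thus the number of iterations plus the change in $\Psi$ is at most $2\log n+1$.

Splitting and joining at the root of a splay tree leave every subtree weight unchanged. Before $A$ is splayed we have $w(A)\ge\sigma(T)$, and its tree has weight $\sigma(T')$, where $T'$ is the next top. The bounds $3\log(\sigma(T')/\sigma(T))+1$ therefore sum to at most $3\log n$ plus the number of iterations.

*Deleting a node $D$ that is alone on its stored path.* No weight increases, so neither does $\Phi$. The proper ancestors of $D$ form a path, along which $\sigma$ decreases by a constant amount. No light edge of this path becomes heavy. After the deletion, at most $\log n+1$ heavy edges leave the path, because each of them, except at the last node, forces a light edge on it. Other edges are unaffected, so $\Psi$ grows by at most $\log n+1$.

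*Inserting a new node $N$.* No proper ancestor of $N$ is new. The call `expose(A)` therefore runs exactly as it would in the forest into which $N$ has not yet been inserted, and we account for it there. Now insert $N$ with all its edges. Its proper ancestors, if any, form one stored path, whose last node $A$ is the root of the splay tree. The only old weight that changes is $w(A)$, so $\Phi$ grows by at most $2\log n$. No old edge leaving that path becomes heavy, and at most two edges at $N$ are heavy. Hence $\Psi$ grows by at most two.

An update consists of a bounded number of these three steps. ∎

**Theorem 2.** *For CGs of width at most $k$, updates and queries take amortised time $O(k^2\log n+\log^2n)$. If all the graphs are DAGs, they take amortised time $O(k\log n)$. Each query may use any $\mathcal B$ for which the current graph is a $\mathcal B$-CG, given constant-time access to the block and label of a vertex.*

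*Proof. Tails in a DAG.* The tail of $\delta$ is a parent that is a child of all the other parents. Scan $\mathrm{pa}(\delta)$ keeping one candidate $c$, and replace $c$ by the next vertex $\gamma$ unless $\gamma\to c$. If the tail exists, it becomes the candidate when reached and is never replaced. A second scan checks the candidate. This takes time $O(k)$.

*Tails in a CG.* The algorithm of Holm *et al.* (2001) maintains a spanning forest of the lines in amortised time $O(\log^2n)$, changing at most two forest edges per update. Keep each of its trees as a balanced Euler tour tree (Henzinger and King (1999)), whose root points to the splay node of the component. At each node of this tree, store the $2k+1$ smallest parents of the vertices below it, or all of them if there are fewer. An update costs a further $O(k\log n)$, and the component of a vertex is found in time $O(\log n)$.

By (F1) and (F2), a component $D$ with a tail has between $1$ and $2k$ parents. The list at the root tests this condition and, if it holds, supplies $\mathrm{pa}(D)$. Choose $\alpha\in\mathrm{pa}(D)$ with no child in $\mathrm{pa}(D)$. By (F2), the tail can only be the component of $\alpha$. Let $Q$ consist of $\alpha$ and the parents of $D$ joined to $\alpha$ by a line. The tail exists exactly when $Q$ is complete and its vertices are children of all the vertices of $\mathrm{pa}(D)\setminus Q$. This takes time $O(k^2+\log n)$ in all. Lemma 2 now gives both bounds for updates.

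*Queries.* Expose the component of $\delta$, obtaining its path $C_0,\dots,C_t$ from the root. For each $\alpha\in\mathrm{pa}(\delta)$, splay the component of $\alpha$ to learn whether it is on this path, and in which position. This decides condition (i) of Theorem 1.

For condition (ii), the components in the block are single vertices. The positions just found give $|\mathrm{pa}(\delta)\cap\mathrm{pa}(C_j)|$ by (1), and $\mathrm{pa}(C_j)\subseteq\mathrm{pa}(\delta)$ holds exactly when this number equals $|\mathrm{pa}(C_j)|$. The inclusion requires that $j=0$ or that $C_{j-1}$ contain a parent of $\delta$. Hence at most $k+1$ nodes have to be fetched and tested, and the highest successful one in the block decides (ii) for all $\alpha$. The work after the exposure is amortised $O(k\log n)$, and only this work uses $\mathcal B$. ∎

### 3.3 ALGORITHM FOR MOVES BETWEEN EQUIVALENCE CLASSES

An insertion or deletion of greedy equivalence search selects a member of the current class of DAGs in which $\delta$ has a prescribed parent set $P$, and then adds or removes an arrow $\alpha\to\delta$ (Chickering (2002)). As in Nazaret and Blei (2024), we take $P$ to be part of the description of the move.

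The choice of the member is immaterial. All candidates give $\delta$ the same children. They also give it the same descendants, namely the vertices outside $P$ that are not d-separated from $\delta$ by $P$. The move is therefore acyclic in all of them or in none, and it creates and destroys the same immoralities. Thus a move is one reorientation followed by one update.

A reorientation may reverse $\Omega(n)$ arrows, as when the last vertex of a directed path is made the first. We therefore store $\mathcal G$ implicitly too. Fix $\mathcal B$, a block $U$ labelled $d$, and a numbering of $V$, and let $\mathcal G$ have width at most $k$.

Say that $S\subseteq V$ has *apex* $v$ if $v\in S\cap U$ and $S\subseteq\mathrm{fa}(v)$. A set has at most one apex. When $U=V$, the sets with an apex are those recorded by the characteristic imset of Studený *et al.* (2010). We arrange them in a variant of a junction tree with explicit separators (see Jensen and Jensen (1994)).

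**Definition 4.** A *bag forest* for $\mathcal G$ is a rooted forest whose nodes are labelled by sets of at most $k+1$ vertices. Nodes at even depth, including the roots, are *separators*, and the others are *bags*. The *residual* of a bag $X$ hanging from $S$ is $X\setminus S$. We require the following.

(T1) Distinct separators have distinct labels, and a separator is contained in every bag adjacent to it.

(T2) The residuals, some possibly empty, partition $U$. If $v$ belongs to the residual $X\setminus S$, then $X$ is called its *home*, and $\mathrm{pa}(v)=S\cup\{x\in X\setminus S:x<v\}$.

(T3) The separators other than roots are exactly the sets with an apex, and each lies below the home of its apex.

The *canonical* bag forest hangs a bag $\mathrm{fa}(v)$ from the separator $\mathrm{pa}(v)$ for each $v\in U$, and hangs from this bag all the sets with apex $v$. It has $O(2^k|U|)$ nodes. Every bag forest has the running intersection property:

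(RI) On a downward path, the nodes containing a given vertex are consecutive.

Indeed, going down, a vertex can enter only at its home. It thus suffices to show that no vertex of a root has its home in the same tree. By (T2), (T3) and induction on depth, every vertex with its home in a tree is a proper descendant in $\mathcal G$ of every vertex of the root. As $\mathcal G$ is acyclic, (RI) follows. In particular, all the nodes between a separator $S$ and the home of its apex contain $S$.

**Lemma 3.** *Let $X$ be a bag with residual $Z$. Let $\mathcal G'$ be a $\mathcal B$-CG with $\mathrm{pa}_{\mathcal G'}(v)=\mathrm{pa}(v)$ for all $v\in U\setminus Z$. Suppose that a set $Y$ of at most $k+1$ vertices contains $X$ and every $\mathrm{fa}_{\mathcal G'}(z)$, $z\in Z$. Then a bag forest for $\mathcal G'$ is obtained by adding and removing $O(2^k)$ nodes and edges.*

*Proof.* Make every subset of $Y$ a root separator, by detaching or creating it. Nothing now hangs from $X$; delete it. For each $z\in Z$, hang a new bag $\mathrm{fa}_{\mathcal G'}(z)$ from $\mathrm{pa}_{\mathcal G'}(z)$. Finally, hang each subset of $Y$ that has an apex in $\mathcal G'$ from the home of that apex.

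Conditions (T1) and (T2) hold, and so does (T3) for subsets of $Y$. A set $S\not\subseteq Y$ cannot have an apex in $Z$ in either graph, so its apex, if any, is unchanged. The path from $S$ to the home of this apex consists of supersets of $S$, and so it has not been altered.

No cycle has been created. Going up from a separator with apex $v$, we reach the home of $v$ and then a separator contained in $\mathrm{pa}_{\mathcal G'}(v)$. This is a root, or its apex is a parent of $v$. Since $\mathcal G'$ is acyclic, we eventually reach a root. ∎

The next lemma is the familiar freedom of orientation inside a component of an essential graph (Andersson *et al.* (1997)), in the form we need.

**Lemma 4.** *Let $W\subseteq U$ satisfy $\mathrm{pa}(v)\setminus W=\Pi$ for all $v\in W$, and let $\mathcal G_W$ have no immorality. Let $\mathcal G'$ be obtained by giving $\mathcal G_W$ another acyclic orientation with no immorality. Then $\mathcal G'\in[\mathcal G]^{\mathcal B}$, and the same sets have an apex in $W$ in both graphs.*

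*Proof.* A semi-directed cycle of $\mathcal G'$ would have to meet both $W$ and its complement. It would contain a stretch that leaves some $v\in W$, stays outside $W$, and ends at some $\pi\in\Pi$. Together with $\pi\to v$, this stretch is a semi-directed cycle of $\mathcal G$. Hence $\mathcal G'$ is a CG, and clearly a $\mathcal B$-CG.

Arrows into components outside $W$ are unchanged. In both graphs, the complexes at $v\in W$ correspond to the non-adjacent pairs in $\Pi$. The graphs are therefore equivalent. In both, $S$ has an apex in $W$ exactly when $S\subseteq\Pi\cup W$ and $S\cap W$ is non-empty and complete. ∎

**Lemma 5.** *Let $\delta\in U$.*

*(a) Suppose that $\delta$ belongs to a separator $N$, that $\Pi$ is a separator above $N$, and that $\Pi\subseteq P\subseteq N\setminus\{\delta\}$. Then $\delta$ has parent set $P$ in some member of $[\mathcal G]^{\mathcal B}$. A bag forest for this member is obtained by re-rooting one subtree and changing $O(2^k)$ nodes and edges.*

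*(b) If $\delta$ has parent set $P$ in some member of $[\mathcal G]^{\mathcal B}$, then $P\cup\{\delta\}$ is a separator, and $\mathrm{pa}_{\mathcal G^{\mathcal B}}(\delta)$ is a separator above it contained in $P$.*

*Proof.* (a) Let $X$ be the bag from which $N$ hangs, and let $\Gamma$ be the path from $\Pi$ down to $X$, with $\Pi$ omitted. Detach the top of $\Gamma$ from $\Pi$, make $X$ the root of the detached tree, and hang $X$ from $\Pi$. This reverses $\Gamma$, while every other node hangs from the same node as before. Condition (T1) is preserved, because $\Pi\subseteq N\subseteq X$.

By (RI), all the nodes of $\Gamma$ contain $\Pi$. Let $W$ be the set of the other vertices that occur in them. The nodes of $\Gamma$ containing $v\in W$ form an interval, which begins and ends with a bag by (T1). One end is the old home of $v$ and the other is its new home. The residuals therefore still partition $U$, and (T2) defines a graph $\mathcal G_1$.

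In both $\mathcal G$ and $\mathcal G_1$ we have $\mathrm{pa}(v)\setminus W=\Pi$ for $v\in W$. In both, two vertices of $W$ are adjacent exactly when they share a bag of $\Gamma$, because the lower of their homes then contains both. Consequently the parents of $v$ in $W$ form a complete set. The arrows within $W$ follow the depth of the homes and then the numbering, so they form no cycle. By Lemma 4, $\mathcal G_1\in[\mathcal G]^{\mathcal B}$ and the same sets have an apex.

To complete the check of (T3), let $S$ have apex $v$ in $\mathcal G$.

- If $v\notin W$, then its home is not on $\Gamma$. Either the path from $S$ to this home avoids $\Gamma$ and is unchanged, or $S$ is below $\Pi$ and the home is above $\Pi$. The latter relations are preserved too.
- If $v\in W$, let $M$ be the first node of $\Gamma$ at or above $S$ in the old forest. Then $S\subseteq M$, and $M$ is still at or above $S$. The new apex of $S$ lies in $M\cap W$, so its new home is at or above $M$.

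We now have a bag forest for $\mathcal G_1$ in which $X$ has residual $X\setminus\Pi$. Order this complete set with $P\setminus\Pi$ first, then $\delta$, then the rest, and orient its edges accordingly. Lemma 4 shows that the resulting graph is in the class, and Lemma 3 with $Y=X$ gives its bag forest.

(b) Let $K$ be the component of $\delta$ in $\mathcal G^{\mathcal B}$, and let $\Pi_0=\mathrm{pa}_{\mathcal G^{\mathcal B}}(\delta)$. Call a set $S$ *good* if $S\setminus K\subseteq\Pi_0$ and $S\cap K$ is non-empty and complete. By Lemma 1(b), a good set has an apex in $K$, namely the last vertex of $S\cap K$ in a topological order of $\mathcal G$. The same lemma, applied to the given member of the class, shows that $\Pi_0\subseteq P$ and that $N=P\cup\{\delta\}$ is good.

Thus $N$ is a separator, and some bag above it is the home of a vertex $v\in K$. Take the highest such bag, and let it hang from $\Pi\subseteq\mathrm{pa}(v)$. If $\Pi$ met $K$ it would be good, and the home of its apex would be higher still. Hence $\Pi\subseteq\Pi_0$. By (a), $\Pi$ is itself the parent set of $\delta$ in some member of the class, so $\Pi\supseteq\Pi_0$. ∎

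**Theorem 3.** *Fix $\mathcal B$. For $\mathcal B$-CGs of width at most $k$, updates, queries and reorientations take amortised time $O(k^22^k\log n+\log^2n)$. If all the graphs are DAGs, they take amortised time $O(k^22^k\log n)$.*

*Proof.* Keep a bag forest for each block labelled $d$, with its separators in a balanced search tree. A vertex is entered when it is first mentioned. Store the forests as the dynamic trees of Sleator and Tarjan (1985). On $\nu$ nodes, these support linking, cutting, re-rooting and ancestor tests in amortised time $O(\log\nu)$. They also present the path from a root to any node as one search tree.

By (T3) and (RI), the home of $v$ is the highest node containing $v$ above the separator $\{v\}$, and all the nodes between them contain $v$. One search therefore finds this home, and hence $\mathrm{pa}(v)$, in amortised time $O(k\log\nu)$. The operations at a vertex $\delta$ of such a block are performed as follows.

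- *Reorientation.* Test whether $P\cup\{\delta\}$ is a separator and some subset of $P$ is a separator above it. By Lemma 5, this holds exactly when the required member exists. If so, apply Lemma 5(a).
- *Query.* Return the smallest subset of $\mathrm{pa}(\delta)$ that is a separator above the separator $\mathrm{fa}(\delta)$. By Lemma 5(b), $\mathrm{pa}_{\mathcal G^{\mathcal B}}(\delta)$ is such a subset. By Lemma 5(a), every such subset is a possible parent set of $\delta$, and so contains $\mathrm{pa}_{\mathcal G^{\mathcal B}}(\delta)$.
- *Update of an arrow into $\delta$.* Apply Lemma 3 to the home of $\delta$ with $\mathcal G'=\mathcal G$, so that the new home has residual $\{\delta\}$. Apply it again with the updated graph, taking for $Y$ the larger of the old and new families of $\delta$.

Each operation makes $O(k)$ searches for homes, and $O(2^k)$ look-ups of separators, tests for an apex and operations on dynamic trees. It adds $O(2^k)$ nodes. After every $n$ operations we read all the parent sets and rebuild the canonical forests. Then $\nu=O(2^kn)$, and the amortised cost, including the rebuilding, is $O(k2^k(k+\log n))=O(k^22^k\log n)$.

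For the remaining blocks, apply Theorem 2 to the graph obtained from $\mathcal G$ by deleting all arrows with heads in blocks labelled $d$. Reorientations do not affect this graph. By Theorem 1, a query in a block depends only on the lines in that block and the arrows into its vertices, so the answers are correct. ∎

### 3.4 LOWER BOUNDS

We reduce from two problems. The first is to maintain a disjoint union of undirected paths on $r$ vertices under edge insertions, edge deletions and connectivity queries. This requires amortised time $\Omega(\log r)$ per operation in the cell-probe model with $O(\log r)$-bit cells, even with Las Vegas randomisation (Pătraşcu and Demaine (2006), Theorem 2.4).

In the second problem, an $r\times r$ Boolean matrix $M$ is given, followed by $r$ vectors $y$. Each Boolean product $My$ must be returned before the next vector arrives. The *online matrix-vector conjecture* (Henzinger *et al.* (2015)) states that total time $O(r^{3-\varepsilon})$ is impossible for every $\varepsilon>0$.

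**Theorem 4.** *Let $\mathcal B=(V^d)$ or $\mathcal B=(V^g)$, and consider updates and queries on DAGs.*

*(a) Amortised time $\Omega(\log n)$ is necessary in the cell-probe model with $O(\log n)$-bit cells, even for width two.*

*(b) Under the online matrix-vector conjecture, there is no $\varepsilon>0$ for which amortised time $k^{1-\varepsilon}n^{o(1)}$ is attainable for all widths $k$.*

*Proof.* (a) Give each vertex $v$ of the union of paths two ports, 0 and 1, and let each edge occupy a free port at both ends. Create two copies $v^0,v^1$. Represent an edge from port $p$ of $v$ to port $q$ of $w$ by the arrows $v^{1-p}\to w^q$ and $w^{1-q}\to v^p$. Each path becomes two disjoint directed paths, which traverse it in opposite directions. Thus distinct vertices $v,w$ are connected exactly when a copy of $v$ precedes a copy of $w$ on a directed path.

Add a vertex $z$, and insert $z\to v^0$ and $z\to v^1$ when $v$ is first mentioned. The width is at most two. To test whether $v$ and $w$ are connected, delete these two arrows, make a query at each copy $x$ of $w$, and restore the arrows.

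If no copy of $v$ precedes $x$, then $z$ followed by the directed path up to $x$ is a path of $\mathcal F$. As $z$ has no parents, Theorem 1 makes $z\to x$ a line for both labels. If a copy of $v$ precedes $x$, then its successor has two non-adjacent parents and is the root of the tree of $x$ in $\mathcal F$. In that case $z\to x$ remains an arrow. Each operation on the paths is therefore simulated by $O(1)$ updates and queries, with $n=2r+1$.

(b) Take a complete DAG on $c_1,\dots,c_r$, vertices $x_1,\dots,x_r$ with $\mathrm{pa}(x_i)=\{c_j:M_{ij}=0\}$, and a vertex $\delta$. When $y$ arrives, set $\mathrm{pa}(\delta)=\{c_j:y_j=1\}$. For each $i$, insert $x_i\to\delta$, make a query at $\delta$, and delete the arrow.

If $(My)_i=1$, the arrow belongs to an immorality $x_i\to\delta\leftarrow c_j$ and remains an arrow. If $(My)_i=0$, then $x_i$ is the tail of $\delta$ and all parent sets are complete. Every root of $\mathcal F$ then has no parents, so the arrow becomes a line by Theorem 1. All the products are thus obtained by $O(r^2)$ operations, with $n=2r+1$ and $k=r+1$. The stated bound would give total time $r^{3-\varepsilon+o(1)}$. ∎

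*Remark.* For DAGs of any fixed width $k\ge2$, Theorems 2–4 determine the amortised cost of maintenance as $\Theta(\log n)$, with or without reorientations. We do not know whether reorientations require an exponential dependence on $k$, or whether the term $\log^2n$ for general CGs can be reduced to $\log n$.

## REFERENCES

ANDERSSON, S.A., MADIGAN, D., PERLMAN, M.D. (1997): A characterization of Markov equivalence classes for acyclic digraphs. *Annals of Statistics, 25*, 505–541.

BANG, C.W., DIDELEZ, V. (2023): Do we become wiser with time? On causal equivalence with tiered background knowledge. *Proceedings of UAI 2023*; arXiv:2306.01638.

CHICKERING, D.M. (1995): A transformational characterization of equivalent Bayesian network structures. *Proceedings of UAI 1995*, 87–98.

CHICKERING, D.M. (2002): Optimal structure identification with greedy search. *Journal of Machine Learning Research, 3*, 507–554.

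COWELL, R.G., DAWID, A.P., LAURITZEN, S.L., SPIEGELHALTER, D.J. (1999): *Probabilistic Networks and Expert Systems*. Springer-Verlag, New York.

FRYDENBERG, M. (1990): The chain graph Markov property. *Scandinavian Journal of Statistics, 17*, 333–353.

HENZINGER, M.R., KING, V. (1999): Randomized fully dynamic graph algorithms with polylogarithmic time per operation. *Journal of the ACM, 46*, 502–516.

HENZINGER, M., KRINNINGER, S., NANONGKAI, D., SARANURAK, T. (2015): Unifying and strengthening hardness for dynamic problems via the online matrix-vector multiplication conjecture. *Proceedings of STOC 2015*, 21–30.

HOLM, J., DE LICHTENBERG, K., THORUP, M. (2001): Poly-logarithmic deterministic fully-dynamic algorithms for connectivity, minimum spanning tree, 2-edge, and biconnectivity. *Journal of the ACM, 48*, 723–760.

JENSEN, F.V., JENSEN, F. (1994): Optimal junction trees. *Proceedings of UAI 1994*, 360–366.

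LA ROCCA, L., ROVERATO, A. (2005): Efficient construction of $\mathcal B$-essential graphs. Università degli Studi di Modena e Reggio Emilia.

NAZARET, A., BLEI, D. (2024): Extremely greedy equivalence search. *Proceedings of UAI 2024*; arXiv:2502.19551.

PĂTRAŞCU, M., DEMAINE, E.D. (2006): Logarithmic lower bounds in the cell-probe model. *SIAM Journal on Computing, 35*, 932–963.

ROVERATO, A. (2005): A unified approach to the characterisation of equivalence classes of DAGs, chain graphs with no flags and chain graphs. *Scandinavian Journal of Statistics, 32*, 295–312.

ROVERATO, A., LA ROCCA, L. (2006): On block ordering of variables in graphical modelling. *Scandinavian Journal of Statistics, 33*, 65–81.

SCHAUER, M., WIENÖBST, M. (2024): Causal structure learning with momentum: sampling distributions over Markov equivalence classes of DAGs. *Proceedings of AISTATS 2024*; arXiv:2310.05655.

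SLEATOR, D.D., TARJAN, R.E. (1983): A data structure for dynamic trees. *Journal of Computer and System Sciences, 26*, 362–391.

SLEATOR, D.D., TARJAN, R.E. (1985): Self-adjusting binary search trees. *Journal of the ACM, 32*, 652–686.

STUDENÝ, M. (1997): A recovery algorithm for chain graphs. *International Journal of Approximate Reasoning, 17*, 265–293.

STUDENÝ, M., HEMMECKE, R., LINDNER, S. (2010): Characteristic imset: a simple algebraic representative of a Bayesian network structure. *Proceedings of PGM 2010*, 257–264.

STUDENÝ, M., ROVERATO, A., ŠTĚPÁNOVÁ, Š. (2009): Two operations of merging and splitting components in a chain graph. *Kybernetika, 45*, 208–248.
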